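# Extended selection algorithm for the k-th shortest path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a path functional are needed to find a $k$-th shortest path. Firstly, we show that such a path exists for every conservative, semi-order-preserving functional whenever there are at least $k$ paths. Secondly, we design an extended selection algorithm (ESA). Given a shortest path tree of a graph with $m$ roads, it finds a $k$-th shortest path to each of $p$ targets with $O((m+\sqrt{mpk})\log k)$ evaluations. Thirdly, we prove that $\Omega(m+\sqrt{mpk})$ evaluations are necessary at every density, even with randomization. We also prove that $\Omega(k)$ are necessary if cycles are forbidden or if only strict inequalities are preserved. Finally, we give applications. For nonnegative real weights on an arbitrary directed graph, the $k$-th shortest walk between two vertices is found in deterministic $O((m+\sqrt{mk})\log^2(mk))$ time. For large $k$ this improves the bound $O(m+n\log n+k)$ given by Eppstein's algorithm.

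## 1 Introduction

Ranking the paths of a network by length is one of the oldest extensions of the shortest path problem. It is used in routing, sequence alignment, speech recognition and the timing analysis of circuits. For the basic knowledge, see the survey [5] (Eppstein 2014). As in the basic version of that problem, our paths may repeat vertices and arcs. Arcs are called roads, and $n$ and $m$ denote the numbers of vertices and roads.

Hoffman and Pavley [9] (1959) described paths by their deviations from a shortest path tree. Dreyfus [2] (1969) computed the $k$ best paths to all vertices, one rank at a time. Eppstein [4] (1998) listed the $k$ shortest paths to one target implicitly in $O(m+n\log n+k)$ time, and those to all targets in $O(m+n\log n+kn)$ time. This dependence on $k$ is optimal for listing. As far as we know, these have also remained the best bounds for general graphs and real weights when only the $k$-th path is wanted.

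For special structures, selecting is known to be easier than listing. Horowitz and Sahni [10] (1974) searched the $2^n$ subset sums of $n$ numbers in about $2^{n/2}$ steps by meeting in the middle. Frederickson and Johnson [7, 8] (1982, 1984) gave optimal selection algorithms for sorted lists and sorted matrices; in a sorted matrix $O(\sqrt k)$ steps suffice. Johnson and Kashdan [11] (1978) showed that selection among subset sums is NP-hard when $k$ is written in binary. Subset sums are path lengths in an acyclic network, so a bound polynomial in $m$ and $\log k$ is not to be expected. Mihalák et al. [13] (2016) studied approximate counting of short paths in acyclic networks.

In another direction, Cheng [1] (2017) replaced total weight by an arbitrary path functional, accessed by evaluating whole paths from the source. That paper isolates order conditions under which the algorithms of Dijkstra and Moore–Bellman–Ford extend. The main one, semi-order-preservation, is a one-sided form of the isotonicity used in routing by Sobrinho [16] (2002).

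In the model of [1], an evaluation has the same cost for every path, and the prefixes of the path need not have been evaluated. The algorithms of [1] do not use this freedom, since they extend known paths by one road at a time. This suggests a question: *can the $k$-th shortest path of a path functional be found without evaluating most of the paths before it?*

The present work shows that it can. For non-decreasing, semi-order-preserving functionals and $p$ targets, the required number of evaluations is $m+\sqrt{mpk}$ up to a factor $O(\log k)$. The resulting algorithm also improves the running time for ordinary weights.

The algorithm meets in the middle, although a general graph has no evident middle. We store the $r$ best paths to every vertex. At each vertex we then choose the entering road whose $r$-th best path is best. Deviations from these roads form a heap-ordered tree, as in [4, 9], but now any $q$ nodes of the tree account for $qr$ paths. The choice of roads resembles the heavy edges of Sleator and Tarjan [15] (1983), and representing a group by its largest member is an idea used in [6, 7]. The chosen roads can form cycles, and we show how to sort the paths winding around them without listing those paths.

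Section 2 contains the preliminaries and Section 3 states the problem. Section 4 presents the algorithms. Section 5 analyses them and proves the lower bounds. Section 6 gives applications and Section 7 concludes.

## 2 Preliminaries

### 2.1 Conceptual framework

(1) Let $G=(V,R)$ be a finite directed graph with $n\ge2$ vertices, $m$ roads and a source $s$ from which every vertex is reachable. Parallel roads are allowed, and an undirected edge counts as two roads.

A *path* is a finite sequence of consecutive roads, possibly empty. Its first vertex is denoted by $\sigma(P)$, and concatenation by $P+Q$. If $A$ is a set or list of paths, $A+Q$ is obtained by appending $Q$ to every member. For a closed path $C$, the path $C^j$ consists of $j$ turns around $C$.

(2) Let $\mathcal P(v)$ be the set of all paths from $s$ to $v$. The union $\mathcal P$ of these sets is the *complete path system*. The paths in $\mathcal P$ without repeated vertices form the *no cycle path system* $\mathcal P_{nc}$. The empty path at $s$ is written $(s,s)$. A *path functional* is a map $f:\mathcal P\to\mathbb R$ with $f((s,s))=0$, and $f(P)$ is the *value* of $P$.

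We assume that no road enters $s$. Otherwise we add a new source $s'$ and a road $(s',s)$, and give $(s',s)+P$ the value $f(P)$. This preserves properties (i)–(iii) of Definition 1 below.

(3) An *evaluation* returns $f(P)$ for one path $P$ chosen by the algorithm. In time bounds, operations on real values and on integers of $O(\log(mk))$ bits have unit cost. As in [4], paths are stored and returned as short names, which can be expanded in time proportional to the number of roads.

### 2.2 Basic definitions

**Definition 1** ([1]). Below, $P,P'\in\mathcal P(u)$ are arbitrary and $e$ is any road leaving $u$.

(i) $f$ is *non-decreasing* if $f(P+e)\ge f(P)$.

(ii) $f$ is *conservative* if $f(P+C)\ge f(P)$ for every closed path $C$ at $u$.

(iii) $f$ is *semi-order-preserving* (SOP) if $f(P)\le f(P')$ implies $f(P+e)\le f(P'+e)$.

(iv) $f$ is *weak order-preserving* (WOP) if $f(P)<f(P')$ implies $f(P+e)<f(P'+e)$. It is *order-preserving* (OP) if it is both SOP and WOP.

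A non-decreasing functional is conservative. For a functional on $\mathcal P_{nc}$, the conditions are imposed only when all paths involved belong to $\mathcal P_{nc}$.

**Definition 2.** Let $\mathcal S\subseteq\mathcal P(v)$. A *$j$-head* of $\mathcal S$ is a list of $\min\{j,|\mathcal S|\}$ distinct members, sorted by value, such that no unlisted member has a smaller value than a listed one. A *shortest path tree* is a spanning arborescence rooted at $s$ whose path to each $v$ has minimum value in $\mathcal P(v)$.

Any two $j$-heads of a set have the same sequence of values.

**Definition 3.** $f$ is *composable* if $f(P+e)=\gamma_e(f(P))$ for given maps $\gamma_e$ from a family of the following kind. The family is closed under composition, each map occupies $O(1)$ words, and composing or applying maps takes $O(1)$ time.

### 2.3 Basic propositions

**Proposition 1.** Let $f$ be SOP, let $P,P'\in\mathcal P(u)$, and let $Q$ start at $u$. If $f(P)\le f(P')$, then $f(P+Q)\le f(P'+Q)$. In particular, equal values remain equal. If $A$ is a $j$-head of $\mathcal S\subseteq\mathcal P(u)$, then $A+Q$ is a $j$-head of $\mathcal S+Q$.

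**Proof.** Apply SOP to each road of $Q$ in turn. $\square$

If $f$ is non-decreasing and SOP, the extended Dijkstra algorithm finds a shortest path tree [1, Theorem 2], using at most one evaluation per road. For conservative functionals, [1, Theorem 3] assumes OP. The usual argument with predecessor pointers shows that SOP suffices.

**Proposition 2.** If $f$ is conservative and SOP, a shortest path tree exists and can be found with $O(mn)$ evaluations.

**Proof.** By Proposition 1 and conservativeness, deleting a cycle from a path does not increase its value. So the minimum on $\mathcal P(v)$ is attained by a path with fewer than $n$ roads.

Start with $P[s]=(s,s)$ and make $n-1$ passes over the roads. At $e=(u,v)$, if $P[u]$ is defined, set $P[v]\leftarrow P[u]+e$ when $P[v]$ is undefined or has a strictly larger value. By SOP and induction, after pass $i$ the path $P[v]$ is at least as good as every path to $v$ with at most $i$ roads. Hence the final paths are shortest.

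For $v\ne s$, write the final path as $Q_v+\pi(v)$, where $\pi(v)=(u,v)$ is its last road. By SOP, any shortest path to $u$ followed by $\pi(v)$ is a shortest path to $v$. It therefore suffices to show that the roads $\pi(v)$ contain no cycle.

Suppose they contain a cycle $C$. Let $u$ be the vertex of $C$ whose stored path changed last, and let $v$ follow $u$ on $C$. Then $Q_v$ was stored at $u$ before that change, so it is not shortest. But $Q_v+\pi(v)$ is shortest, and continuing around the cycle shows that $Q_v+C$ is shortest. Thus $f(Q_v+C)<f(Q_v)$, a contradiction. $\square$

The next proposition uses the method of Dreyfus [2].

**Proposition 3.** Let $f$ be SOP, let a shortest path tree be given, and let $r\ge1$. With $O(mr)$ evaluations and $O(mr)$ further time, one can find an $r$-head $H_v$ of every $\mathcal P(v)$ such that every prefix of a listed path is listed at its own terminal.

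**Proof.** Let $H_v[1]$ be the tree path to $v$. In round $j=2,\dots,r$, treat the vertices $v\ne s$ with parents before children. For a road $e=(u,v)$, let $c_e$ be the number of entries of $H_v$ ending in $e$. If $H_u[c_e+1]$ exists, call $H_u[c_e+1]+e$ a candidate. Append a candidate of minimum value to $H_v$, if there is one.

The entries ending in $e$ are always $H_u[1]+e,\dots,H_u[c_e]+e$. This gives the prefix property and shows that every candidate is new.

We show by induction that $H_v$ is a $j$-head after its treatment in round $j$. At that treatment, $H_u$ is a $j'$-head for some $j'\ge c_e+1$. If $c_e\le j-2$, this follows from the previous round. If $c_e=j-1$, then $H_v[1]$ ends in $e$, so $u$ is the parent of $v$; it is either $s$ or has already been treated in this round.

By Proposition 1, either all of $\mathcal P(u)+e$ is listed, or its candidate is a best unlisted member. Hence a best unlisted member of $\mathcal P(v)$ is appended whenever one exists. $\square$

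**Proposition 4** (Frederickson and Johnson [7]; see also [12, Section 4]). Let $k\ge2$, and let $\ell$ sorted lists be given with access by position. The $k$-th smallest of their entries, counted with multiplicity, can be found deterministically with $O(\ell\log k)$ accesses, comparisons and other operations.

## 3 Problem

**Definition 4.** A path $P\in\mathcal S\subseteq\mathcal P(t)$ is a *$k$-th shortest path* of $\mathcal S$ if fewer than $k$ members have value less than $f(P)$, and at least $k$ members have value at most $f(P)$.

Let $k\ge2$ and let $D\subseteq V\setminus\{s\}$ be a set of $p\ge1$ targets. The *general single-source $k$-th shortest path problem* ($k$-GSSSP) asks, for each $t\in D$, for a $k$-th shortest path of $\mathcal P(t)$ and its value, or for the report that $|\mathcal P(t)|<k$.

Taking $k=1$ and all vertices as targets would give the problem GSSSP of [1].

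**Theorem 1.** If $f$ is conservative and SOP and $|\mathcal P(t)|\ge k$, then $\mathcal P(t)$ has a $k$-th shortest path.

**Proof.** Apply Propositions 2 and 3 with $r=k$, and take $H_t[k]$. $\square$

## 4 Algorithms

Let $f$ be conservative and SOP. Fix $r$ and the lists $H_v$ of Proposition 3.

A vertex $u$ is *full* if $|H_u|=r$, and then we put $h_u=H_u[r]$. A road is *full* if its first vertex is full. At each vertex $v$ entered by a full road, choose a full road $e=(u,v)$ that minimizes $f(h_u+e)$. Call it the *main road* $\mu(v)$. All roads that are not chosen are *side roads*. A *main path* is a path, possibly empty, consisting of main roads. It is determined by its last vertex and its number of roads.

Put $X_s=\{(s,s)\}$ and $Y_s=\emptyset$. For $v\ne s$, put
$$
X_v=\bigcup_{e=(u,v)\text{ a side road}}(H_u+e),\qquad
Y_v=\{h_u+e: e=(u,v)\text{ a full side road}\}.
$$
Define
$$
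X_v^*=\{P+M:\ M\text{ a main path ending at }v,\ P\in X_{\sigma(M)}\},
$$
and define $Y_v^*$ in the same way. Since $P$ is empty or ends in a side road, different pairs $(P,M)$ give different paths. These sets may be infinite.

A *link into $v$* is a path $L=e+M$, where $e$ is a full side road and $M$ is a main path ending at $v$. The map $L\mapsto h_{\sigma(L)}+L$ is a bijection from these links to $Y_v^*$.

For a full target $t$, the *link tree* has paths ending at $t$ as its nodes. Its root is the empty path at $t$. The children of a node $Z$ are the paths $L+Z$, where $L$ is a link into $\sigma(Z)$. Different nodes are different paths, because cutting before each side road recovers the links. Every node starts at a full vertex, and its *key* is
$$
\kappa(Z)=f(h_{\sigma(Z)}+Z).
$$

**Extended Selection Algorithm (ESA)**

**Input:** an instance of $k$-GSSSP with $f$ conservative and SOP, and a shortest path tree.

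**Output:** a solution of the instance.

**Process:**

1. Put $r=\lceil\sqrt{pk/m}\,\rceil$, $q=\lceil k/r\rceil$ and $K=2k$. Compute the lists $H_v$ and the main roads.

2. Using algorithm ILA below, compute a $K$-head $A_v$ of $X_v^*$ and a $K$-head $A'_v$ of $Y_v^*$ for every $v$.

3. For each $t\in D$, report $|\mathcal P(t)|<k$ if $t$ is not full. Otherwise do the following.

   (1) Set $S\leftarrow\emptyset$ and put the root of the link tree in a priority queue. While $|S|<q$ and the queue is nonempty, move a node of minimum key from the queue to $S$. Then insert its first child and its next sibling, when they exist. The children of a node $Z$ are ordered by the list $A'_{\sigma(Z)}$.

   (2) For each $Z\in S$, take the list $A_{\sigma(Z)}+Z$ without its first $r$ entries. Apply Proposition 4 to these lists together with $H_t$. Let $P$ be their $k$-th smallest entry, if they have at least $k$ entries.

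   (3) If $|S|<q$, output $P$, or report $|\mathcal P(t)|<k$ if $P$ does not exist. If $|S|=q$, let $Z$ be the last node moved to $S$. Output whichever of $P$ and $h_{\sigma(Z)}+Z$ has the smaller value, taking the latter in a tie or if $P$ does not exist. Report the value with the path.

**Remark 1.** Since $p\le n-1\le m$, we have $1\le r\le k$. The lists $A_v$ and $A'_v$ are too long to write down. The next algorithm builds them implicitly; their representation is given in the proof of Lemma 1. We state it for the family $X$, and it applies unchanged to $Y$.

**Implicit List Algorithm (ILA)**

**Input:** the main roads, the sets $X_v$, and $K$.

**Output:** a $K$-head $A_v$ of every $X_v^*$.

**Process:**

1. At most one main road enters each vertex, so the cycles of main roads are vertex-disjoint. Choose a *base* $b$ on each cycle. Removing the roads $\mu(b)$ from the main roads leaves a spanning forest $F$ of arborescences.

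2. For each base $b$, with cycle $C$ starting at $b$, do the following.

   (1) For every vertex $w$ of $C$, extend each member of $X_w$ along $C$ to $b$, adding no road if $w=b$. Sort the resulting paths by value as $P_1,\dots,P_c$. If $c=0$, let $A_b$ be empty and go to the next base.

   (2) Set $i\leftarrow1$ and $a_1\leftarrow1$. Let $W_1$ be the infinite list $P_1,\ P_1+C,\ P_1+C^2,\dots$.

   (3) While $i<c$ and $f(P_{i+1})<f(W_i[K])$, find by binary search a position $x$ with
   $$a_i\le x<K,\qquad f(W_i[x])\le f(P_{i+1})<f(W_i[x+1]).$$
   Obtain $W_{i+1}$ by inserting $P_{i+1}+C^j$ immediately after $W_i[x+ji]$, for all $j\ge0$. Set $a_{i+1}\leftarrow x+1$ and $i\leftarrow i+1$.

   (4) Let $A_b$ consist of the first $K$ entries of $W_i$.

3. Treat the remaining vertices $v$ with parents in $F$ before children. Start $A_v$ as $A_u+\mu(v)$ if $\mu(v)=(u,v)$ exists, and as the empty list otherwise. Insert the members of $X_v$ by binary search, dropping the last entry whenever the length exceeds $K$.

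## 5 Analysis of algorithms

**Lemma 1.** Let $N=\sum_v|X_v|$. Algorithm ILA has the following properties.

(i) Each $A_v$ is a $K$-head of $X_v^*$.

(ii) It makes $O(N\log K)$ evaluations.

(iii) Its other work takes $O(n+N\log(N+1)+N\log^2K)$ time. Afterwards, the name of any entry $A_v[y]$ can be obtained in $O(\log K)$ time without evaluations.

**Proof.** (i) Consider a base $b$. Every main path ending at $b$ runs along $C$, so
$$X_b^*=\{P_l+C^j:1\le l\le c,\ j\ge0\}.$$
We claim that at every stage:

(a) $W_i$ is sorted and lists each path $P_l+C^j$ with $l\le i$ exactly once;

(b) $a_i\le K$ and $W_i[a_i]=P_i$;

(c) $W_i[y+i]=W_i[y]+C$ for all $y\ge a_i$.

For $i=1$, (a) follows from conservativeness, and (b) and (c) are clear. Suppose the claims hold for $i$ and the loop continues. Then $f(W_i[a_i])\le f(P_{i+1})<f(W_i[K])$, so $x$ exists. Appending $C^j$ and using (c) and Proposition 1 gives
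$$
f(W_i[x+ji])\le f(P_{i+1}+C^j)\le f(W_i[x+ji+1]).
$$
Thus (a) and (b) hold for $i+1$. From position $a_{i+1}$ on, the new list is the concatenation of the blocks $\beta_{i+1}+C^j$ for $j=0,1,\dots$, where
$$
\beta_{i+1}=(P_{i+1},W_i[x+1],\dots,W_i[x+i]). \tag{1}
$$
This proves (c).

When the loop stops, every path $P_l+C^j$ with $l>i$ has value at least $f(P_l)\ge f(W_i[K])$. Hence $A_b$ is a $K$-head.

If $v$ has no main road, then $X_v^*=X_v$. If $\mu(v)=(u,v)$, then $X_v^*$ is the disjoint union of $X_v$ and $X_u^*+\mu(v)$. So step 3 is correct by Proposition 1 and induction along $F$.

(ii) Each of the $N$ paths causes at most one evaluation for sorting, and at most two binary searches over $K$ positions.

(iii) Name an entry $P+M$ at $v$ by $(P,j)$, where $j$ counts how often $M$ uses a road removed in step 1. This determines $M$, whose number of roads is
$$
\operatorname{depth}_F(v)-\operatorname{depth}_F(\sigma(M))+j|C|. \tag{2}
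$$
Here $C$ is the cycle of main roads in the component of $v$, and the last term is absent if there is none. Appending a road of $F$ leaves the name unchanged. Appending $C$ adds one to $j$.

We store sequences in balanced trees with subtree sizes and additive offsets for $j$, and keep old versions by path copying [3]. Access, splitting, concatenation, and adding a constant to all counts $j$ each take logarithmic time.

In step 2 we store only the increasing positions $a_i$ and the blocks $\beta_i$, starting with $\beta_1=(P_1)$. Note that $|\beta_i|=i\le a_i\le K$. By (1) and (c), we obtain $\beta_{i+1}$ by splitting $\beta_i$, exchanging the two pieces, adding a constant to the counts in each piece, and prepending $P_{i+1}$. This takes $O(\log K)$ time.

The lists $W_{l+1}$ and $W_l$ agree before position $a_{l+1}$. So to read $W_i[y]$, find the largest $l\le i$ with $a_l\le y$ and write $y-a_l=jl+z$ with $0\le z<l$. The entry is $\beta_l[z+1]+C^j$.

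In step 3, a list is stored as a sequence of items. Each item is a single entry or an interval of positions of $A_b$, and is weighted by its length. A child initially shares the version of its parent. An insertion splits at most one interval. Access, insertion and removal of the last entry therefore take $O(\log K)$ time. Adding the cost of sorting gives (iii). $\square$

For a full vertex $v$, put $B_v=X_v^*\setminus H_v$.

**Lemma 2.** Let $t$ be full. The link tree of $t$ has the following properties.

(i) $\mathcal P(t)$ is the disjoint union of $H_t$ and the sets $B_{\sigma(Z)}+Z$ over all nodes $Z$.

(ii) Every member of $B_{\sigma(Z)}+Z$ has value at least $\kappa(Z)$.

(iii) The key of a child is at least the key of its parent.

**Proof.** Put $T_v=\mathcal P(v)\setminus H_v$. This set is empty unless $v$ is full.

A path in $\mathcal P(v)$ without side roads belongs to $X_v^*$. Any other path has a unique form $P'+e+M$, where $e=(u,v')$ is its last side road. It belongs to $X_v^*$ exactly when $P'\in H_u$. Otherwise $P'\in T_u$, so $u$ is full and $e+M$ is a link.

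The prefix property of Proposition 3 now gives $H_v\subseteq X_v^*$. Hence, for full $v$,
$$
T_v=B_v\ \sqcup\bigsqcup_{L\text{ a link into }v}\bigl(T_{\sigma(L)}+L\bigr).
$$
Apply this partition repeatedly, starting at $t$. For any given path the process ends, because every link has at least one road. This proves (i).

Members of $B_v$ have value at least $f(h_v)$, so Proposition 1 gives (ii).

If $L$ is a link from $u$ into $v$, then $H_u+L$ consists of $r$ distinct paths to $v$ of value at most $f(h_u+L)$. Hence $f(h_v)\le f(h_u+L)$. Appending the parent node gives (iii). $\square$

The next lemma is the reason for our choice of main roads.

**Lemma 3.** If $q$ distinct nodes of the link tree have keys at most $\tau$, then at least $qr$ members of $\mathcal P(t)$ have value at most $\tau$.

**Proof.** Call a path $Q$ ending at $t$ *rich* if $\sigma(Q)$ is full and $f(h_{\sigma(Q)}+Q)\le\tau$. In that case all $r$ paths of $H_{\sigma(Q)}+Q$ have value at most $\tau$. The given nodes are rich.

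Write each given node other than the root as $e+Q$, where $e=(u,v)$ is a full side road. The main road $\mu(v)=(u',v)$ exists, and its choice gives
$$f(h_{u'}+\mu(v))\le f(h_u+e).$$
By Proposition 1, the path $\mu(v)+Q$ is also rich. Call it the *twin* of the node.

Let $\mathcal U$ consist of all final segments of the given nodes and their twins, including these paths themselves and the empty path. It is a finite rooted tree, in which the parent of a path is obtained by deleting its first road. Every leaf is a given node or a twin, and so is rich.

Suppose that $c\ge1$ children of some $Q\in\mathcal U$ are given nodes. They all start with side roads, so their common twin is a further child of $Q$. At least $q-1$ given nodes are different from the root. Therefore the number of leaves of $\mathcal U$ is
$$
1+\sum_{Q\text{ not a leaf}}(\text{number of children of }Q-1)\ \ge\ q.
$$
No leaf is a final segment of another leaf. So the sets $H_{\sigma(Q)}+Q$ for different leaves $Q$ are disjoint, and together they contain at least $qr$ paths. $\square$

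**Theorem 2.** Algorithm ESA has the following properties.

(i) It solves $k$-GSSSP.

(ii) It makes $O((m+\sqrt{mpk})\log k)$ evaluations.

(iii) Its other work takes $O((m+\sqrt{mpk})\log^2(mk))$ time.

(iv) If $f$ is composable, the bound in (iii) holds for the whole running time.

**Proof.** (i) If $t$ is not full, then $|\mathcal P(t)|<r\le k$ and the report is correct. Let $t$ be full.

We first claim that, during step 3(1), every node $Z'\notin S$ has key at least that of some node in the queue. Let $Z''$ be the first node outside $S$ on the way from the root to $Z'$. By Lemma 2(iii), $\kappa(Z'')\le\kappa(Z')$. If $Z''$ is the root, it is in the queue.

Otherwise let $Z\in S$ be the parent of $Z''$. The children of $Z$ that lie in $S$ correspond to an initial part of $A'_{\sigma(Z)}$ with fewer than $K$ entries. Since that list is a $K$-head, the next child exists and has key at most $\kappa(Z'')$. That child is in the queue, which proves the claim.

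Thus each extracted node has minimum key among the nodes outside $S$. If the queue becomes empty, $S$ is the whole link tree.

Now put
$$
\mathcal S=H_t\ \sqcup\bigsqcup_{Z\in S}\bigl(B_{\sigma(Z)}+Z\bigr).
$$
For full $v$, both $H_v$ and the first $r$ entries of $A_v$ are $r$-heads of $X_v^*$. Removing either from $X_v^*$ leaves the same multiset of values. By Proposition 1 this remains true after appending $Z$.

As $K-r\ge k$, the list for $Z$ in step 3(2) therefore gives at least the $k$ smallest values of $B_{\sigma(Z)}+Z$, or all of them if there are fewer. So $P$ exists exactly when $|\mathcal S|\ge k$, and then $f(P)$ is the value of a $k$-th shortest path of $\mathcal S$. Put $\alpha=f(P)$, or $\alpha=+\infty$ if $P$ does not exist.

If $|S|<q$, then $\mathcal S=\mathcal P(t)$ by Lemma 2(i), and the output is correct.

If $|S|=q$, let $\tau$ be the last extracted key. Nodes in $S$ have keys at most $\tau$, and all other nodes have keys at least $\tau$. By Lemma 2(i) and (ii), every path to $t$ of value less than $\tau$ lies in $\mathcal S$. Hence fewer than $k$ paths to $t$ have value less than $\min\{\alpha,\tau\}$.

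By Lemma 3, at least $qr\ge k$ paths have value at most $\tau$. If $\alpha$ is finite, at least $k$ paths have value at most $\alpha$. So the output, whose value is $\min\{\alpha,\tau\}$, is a $k$-th shortest path.

(ii) Step 1 makes $O(mr)$ evaluations. The families $X$ and $Y$ have total sizes at most $mr+1$ and $m$, so step 2 makes $O(mr\log k)$ evaluations by Lemma 1. For each target, step 3 evaluates $O(q)$ keys and $O(q\log k)$ list entries. Finally,
$$
mr\le m+\sqrt{mpk},\qquad pq\le p+pk/r\le m+\sqrt{mpk}.
$$

(iii) An entry of $H_v$ is stored as its last road and a pointer to the remaining prefix. A node is stored as the name of its first link and a pointer to its parent. Each list access and queue operation takes $O(\log k)$ time. Lemma 1(iii) and the counts in (ii) give the bound.

(iv) Store the value of each entry of $H_v$ and $X_v$, and the composite map of each generated node. By (2), every main path that is evaluated has $O(nk)$ roads.

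For each $v$ and each power $2^a$ up to this bound, tabulate the first vertex and the composite map of the main path with $2^a$ roads ending at $v$, if it exists. By doubling, this takes $O(n\log(nk))$ time. The map of any required main path is then a composition of $O(\log(nk))$ tabulated maps. So each evaluation, and the map of each new node, costs $O(\log(nk))$ time. Now apply (ii). $\square$

We turn to lower bounds. A randomized algorithm is required to be correct with probability at least $2/3$ on every input, and its cost is the largest expected number of evaluations. The next lemma is the standard sensitivity argument; see Nisan [14] (1991).

**Lemma 4.** Consider functionals on a fixed graph that are specified by arbitrary bits, where the value of each path depends on at most one bit, determined by the path. Suppose each of $p$ targets has its own set of $N$ bits, and these sets are disjoint. Suppose also that, for some $1\le\rho\le N$, the $k$-th value at each target is one fixed number if at least $\rho$ of its bits are zero, and a different fixed number otherwise. Then every randomized algorithm has cost at least $pN/6$.

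**Proof.** For each target, set exactly $\rho$ of its bits to zero if $\rho\ge N/2$, and exactly $\rho-1$ otherwise. Fix all remaining bits arbitrarily. In the first case, flipping any zero bit of the target changes the answer. In the second case, flipping any of its one bits does. So at least $pN/2$ bits each change the answer when flipped alone.

With the same random choices, the runs before and after such a flip agree until a path depending on that bit is evaluated. This must therefore happen with probability at least $1/3$. Summing over the bits proves the lemma. $\square$

The following construction hides the answer on an antidiagonal, as in the lower bounds for sorted matrices [8].

**Theorem 3.** Let $1\le p\le n\le m\le n^2$ and $k\ge2$. There is a graph with $O(n)$ vertices, $O(m)$ roads, no parallel roads and $p$ targets on which every randomized algorithm for $k$-GSSSP has cost $\Omega(m+\sqrt{mpk})$. This holds even for non-decreasing OP functionals.

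**Proof.** Take a road $(s,x)$, a cycle of two roads through $x$, and roads from $x$ to vertices $u_1,\dots,u_n$. Give each target $t$ its own cycle of two roads. Also give it its own $\lfloor n/p\rfloor$ auxiliary vertices, each with a road to $t$.

For each target, add $d=\lceil m/(2p)\rceil$ distinct roads, called *bridges*, from the vertices $u_i$ to its auxiliary vertices. This is possible because $n\lfloor n/p\rfloor\ge m/(2p)$. Delete unreachable vertices. The graph has the stated size.

Choose a bit $\varepsilon(e,i)$ for each bridge $e$ and each $i\ge0$. Let $f(P)$ be the number of roads of $P$, increased by $\varepsilon(e,i)$ if $P$ crosses $e$ after $i$ turns at $x$. A path crosses at most one bridge.

A road other than a bridge adds $1$ to the value. A bridge $e$ sends the value $2+2i$ to $3+2i+\varepsilon(e,i)$, which is strictly increasing in $i$. So $f$ is non-decreasing and OP.

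A path to $t$ is given by $i$, one of the $d$ bridges $e$ of $t$, and the number $j$ of turns at $t$. Its value is
$$4+2(i+j)+\varepsilon(e,i).$$
Choose $\ell\ge0$ with
$$
d\ell(\ell+1)/2<k\le d(\ell+1)(\ell+2)/2,
$$
and put $N=d(\ell+1)$ and $\rho=k-d\ell(\ell+1)/2$. Exactly $k-\rho$ paths have $i+j<\ell$. The $N$ paths with $i+j=\ell$ depend on distinct bits. The $k$-th value is $4+2\ell$ if at least $\rho$ of these bits are zero, and $5+2\ell$ otherwise.

Since $k\le d(\ell+1)^2$, we have $N\ge\max\{d,\sqrt{dk}\}$. Hence $pN\ge\max\{m/2,\sqrt{mpk/2}\}$, and Lemma 4 applies. $\square$

**Corollary 1.** For non-decreasing SOP functionals, the worst-case number of evaluations for $k$-GSSSP, including the construction of the tree, is $\Omega(m+\sqrt{mpk})$ and $O((m+\sqrt{mpk})\log k)$. The same holds for conservative SOP functionals when $pk\ge mn^2$.

**Proof.** The tree costs $O(m)$ evaluations in the first case and $O(mn)=O(\sqrt{mpk})$ in the second. Apply Theorems 2 and 3. $\square$

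The square root is lost in two neighbouring settings of [1].

**Theorem 4.** Let $k\ge4$ be a power of two. Finding the $k$-th value at a single target has randomized cost at least $k/12$ in each of the following cases.

(i) $f$ is non-decreasing and WOP on the complete path system of a fixed graph with five vertices.

(ii) $f$ is non-decreasing and OP on the no cycle path system of a graph with $O(\log k)$ roads, and ranks are taken in that system.

**Proof.** (i) Take roads $(s,x)$ and $(x,t)$, and two cycles of two roads through $x$. Let $f(P)$ be the number of roads of $P$, increased by a separate bit $\varepsilon(P)$ if $P$ ends at $t$. Unequal values at $x$ differ by at least $2$, and no road leaves $t$. So $f$ is WOP and non-decreasing.

Exactly $k-1$ paths to $t$ make fewer than $\log_2k$ turns, and exactly $k$ make $\log_2k$ turns. Apply Lemma 4 with $N=k$ and $\rho=1$.

(ii) Write $k=2^{\ell+1}$. Take vertices $s=x_0,\dots,x_\ell$ and $t=y_0,\dots,y_\ell$, and vertices $a_i,b_i$ for $1\le i\le\ell$. For each $c\in\{a_i,b_i\}$, add the roads
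$$(x_{i-1},c),\quad(c,x_i),\quad(y_i,c),\quad(c,y_{i-1}).$$
Add also the bridge $(x_\ell,y_\ell)$. Roads entering $a_i$ have weight $1+2^i$, and all other roads have weight $1$.

Once a no cycle path from $s$ reaches some $y_i$, it has already visited $x_0,\dots,x_i$ and one vertex of each of the first $i$ pairs. It can then only descend towards $t$ through the unused vertex of each pair. In particular, there are exactly $2^\ell$ no cycle paths $Q$ from $s$ to $x_\ell$, and their weights are distinct even integers.

Give each such $Q$ a bit $\varepsilon(Q)$. Let $f$ be total weight, increased by $\varepsilon(Q)$ on paths that cross the bridge after $Q$. This functional is non-decreasing and OP.

There are $\sum_{i=1}^{\ell}2^i=k-2$ no cycle paths to $t$ that avoid the bridge, and $2^\ell$ that cross it. The latter visit every vertex and all have the same weight, which exceeds the weight of each of the former. Apply Lemma 4 with $N=k/2$ and $\rho=2$. $\square$

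## 6 Applications

**Example 1.** Let $w$ be a nonnegative real weight on the roads, and let $f$ be total weight. Then $f$ is non-decreasing, OP and composable, with $\gamma_e(x)=x+w(e)$. Dijkstra's algorithm followed by ESA finds a $k$-th shortest path to each of $p$ targets in deterministic time
$$
O\bigl((m+\sqrt{mpk})\log^2(mk)\bigr),
$$
using only additions and comparisons on weights. For negative weights without a negative closed path, Proposition 2 adds $O(mn)$ time.

**Remark 2.** For nonnegative weights, the bounds for finding the $k$-th path compare as follows.

| Targets | By listing [4] | By ESA |
|---|---|---|
| one | $O(m+n\log n+k)$ | $O((m+\sqrt{mk})\log^2(mk))$ |
| all | $O(m+n\log n+nk)$ | $O((m+\sqrt{mnk})\log^2(mk))$ |

The bound for ESA is smaller once $pk$ grows faster than $m\log^4(mk)$. For all targets of a graph with $m=O(n)$, it replaces $nk$ by $n\sqrt k\log^2(nk)$.

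**Example 2.** For $e=(u,v)$, let $b_e$ be the distance from $s$ to $v$ when $e$ is blocked, and assume it is finite. The risk of a path was introduced by Xiao et al. [17] (2009). In the form of [1, Example 3], it satisfies
$$
f(P+e)=\max\{b_e,\ f(P)+w(e)\}
$$
on no cycle paths. We use this recurrence to define risk on all paths. The result is non-decreasing and SOP, but need not be OP.

Represent the map $x\mapsto\max\{b,x+w\}$ by the pair $(b,w)$. Applying $(b,w)$ and then $(b',w')$ gives $(\max\{b',b+w'\},\,w+w')$, so risk is composable. Once the numbers $b_e$ are known, the $k$-th least risky path is found within the time bound of Example 1. Taking $w=0$ and arbitrary $b_e\ge0$ gives the same result for bottleneck paths.

**Example 3.** In a time-dependent network, let $\gamma_e(x)\ge x$ be the arrival time when road $e$ is entered at time $x$. Suppose each $\gamma_e$ is non-decreasing. The arrival time of a path leaving $s$ at time $0$ is a non-decreasing SOP functional, so Corollary 1 applies.

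This functional need not be composable. On an acyclic network, however, one evaluation takes fewer than $n$ calls to the maps $\gamma_e$. So the $k$-th earliest route to a target is found with $O(n(m+\sqrt{mk})\log k)$ calls.

## 7 Concluding remarks

We have obtained three results on the $k$-th shortest path of a path functional.

1. For conservative SOP functionals, algorithm ESA selects this path with a number of evaluations that grows like $\sqrt k\log k$; see Theorem 2.

2. Its dependence on the number of roads, the number of targets and the rank is optimal up to a factor $O(\log k)$. No bound sublinear in $k$ is possible for WOP functionals or for the no cycle path system; see Theorems 3 and 4.

3. For ordinary weights, risks and bottlenecks, the saving also holds in running time; see Examples 1 and 2.

Two questions remain open. We do not know whether the factor $\log k$ in Corollary 1 can be removed. Also, Theorem 3 concerns functionals given by evaluations, so it does not exclude a faster algorithm that uses the arithmetic of additive weights.

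## References

[1] Cheng, C.: Extended Dijkstra algorithm and Moore-Bellman-Ford algorithm. arXiv:1708.04541 (2017)

[2] Dreyfus, S. E.: An appraisal of some shortest-path algorithms. Oper. Res. 17, 395–412 (1969)

[3] Driscoll, J. R., Sarnak, N., Sleator, D. D., Tarjan, R. E.: Making data structures persistent. J. Comput. Syst. Sci. 38, 86–124 (1989)

[4] Eppstein, D.: Finding the k shortest paths. SIAM J. Comput. 28, 652–673 (1998)

[5] Eppstein, D.: K-best enumeration. arXiv:1412.5075 (2014)

[6] Frederickson, G. N.: An optimal algorithm for selection in a min-heap. Inf. Comput. 104, 197–214 (1993)

[7] Frederickson, G. N., Johnson, D. B.: The complexity of selection and ranking in X+Y and matrices with sorted columns. J. Comput. Syst. Sci. 24, 197–208 (1982)

[8] Frederickson, G. N., Johnson, D. B.: Generalized selection and ranking: sorted matrices. SIAM J. Comput. 13, 14–30 (1984)

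[9] Hoffman, W., Pavley, R.: A method for the solution of the Nth best path problem. J. ACM 6, 506–514 (1959)

[10] Horowitz, E., Sahni, S.: Computing partitions with applications to the knapsack problem. J. ACM 21, 277–292 (1974)

[11] Johnson, D. B., Kashdan, S. D.: Lower bounds for selection in X+Y and other multisets. J. ACM 25, 556–570 (1978)

[12] Kaplan, H., Kozma, L., Zamir, O., Zwick, U.: Selection from heaps, row-sorted matrices and X+Y using soft heaps. arXiv:1802.07041 (2018)

[13] Mihalák, M., Šrámek, R., Widmayer, P.: Approximately counting approximately-shortest paths in directed acyclic graphs. Theory Comput. Syst. 58, 45–59 (2016)

[14] Nisan, N.: CREW PRAMs and decision trees. SIAM J. Comput. 20, 999–1007 (1991)

[15] Sleator, D. D., Tarjan, R. E.: A data structure for dynamic trees. J. Comput. Syst. Sci. 26, 362–391 (1983)

[16] Sobrinho, J. L.: Algebra and algorithms for QoS path computation and hop-by-hop routing in the Internet. IEEE/ACM Trans. Netw. 10, 541–550 (2002)

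[17] Xiao, P., Xu, Y., Su, B.: Finding an anti-risk path between two nodes in undirected graphs. J. Comb. Optim. 17, 235–246 (2009)
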